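# A Converse to the Cheap Gradient Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cheap gradient principle says that a reverse derivative costs only a constant multiple of the original function, whatever the dimension. We prove a converse. Suppose that a family of polynomial differential operators of bounded degree can be evaluated on all parametrized arithmetic circuits with bounded overhead, by any method at all. Then it is computed by a bounded number of higher-order reverse derivatives and their transposes. The operators may be nonlinear, and nothing is assumed about their symmetry, order or dimension. Both properties are equivalent to the boundedness of an explicit rank. For operators written in index notation, they hold exactly when every term is a forest.

## 1 Introduction

Reverse differentiation owes its place in machine learning to its cost. If a program evaluates $F:\mathbb R^n\to\mathbb R^p$, then a program longer by only a constant factor evaluates the reverse derivative $\mathsf R[F]:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$. This is the **cheap gradient principle** [1, 9, 12]. It can be iterated, which gives cheap Hessian-vector products [17], for instance. For other operators, such as the divergence, practitioners restrict the network architecture [5] or pay a cost that grows with the dimension [8].

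Cartesian reverse differential categories [6] take $\mathsf R$ as their only primitive for differentiation. In that setting, Biggin and Lemay [2] introduced **partial reverse derivatives** and **higher-order reverse derivatives** $\rho^{(j)}$. They showed that, under their stable rule, $\rho^{(j)}$ is the transpose of the higher-order forward derivative $\partial^{(j)}$. From this they derived a reverse Faà di Bruno formula, with a view to improving calculations in automatic differentiation. Any fixed expression in the $\rho^{(j)}$ and $\partial^{(j)}$ is cheap. It is natural to ask whether this language misses anything. A compiler can read and rearrange the code of $F$, so it might evaluate cheaply some operator that no short expression of this kind describes.

We show that, for polynomial operators of bounded degree, this never happens (Thm 6.1):

> *A family of such operators has bounded overhead if and only if it is computed by boundedly many calls to $\rho^{(j)}$ and $\partial^{(j)}$, with $j$ bounded.*

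The link between the two sides is the **rank** of an operator (Def 3.1), which is read off from its linearization. We first turn a bound on the rank into a program (Thm 4.2). The difficulty is that a nonlinear operator is sensitive to directions which depend on the unknown input, so the program has to find them. We then show that bounded overhead forces bounded rank (Thm 5.3). This is a lower bound for unrestricted arithmetic circuits, and it uses no complexity-theoretic hypothesis. For operators in index notation, the criterion becomes the absence of cycles in a graph (Cor 6.3).

The closest published results that we know of concern particular operators. Martens, Sutskever and Swersky [13, Thm 6.1] prove that the Hessian diagonal is not cheap for circuits of bounded depth, by a reduction from matrix multiplication. Bolte et al. [3] relate the cost of many directional derivatives to matrix multiplication.

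Several of our ingredients are classical. For scalar linear operators, our rank is the dimension of a space of partial derivatives, as in [16]. Lemma 4.1 adapts the fact that a degenerate gradient map has affine fibres [10]. Theorem 4.2 is analogous to the bound on Boolean query complexity by block sensitivity times degree [14]. Section 5 uses Strassen's degree bound [18] in the manner of [1], together with a second moment calculation of the kind used for Kac's walk [11]. The isolation of one graph from a linear combination in Corollary 6.3 is in the spirit of [7].

Two questions remain open. We do not know whether the bound on the degree can be removed (Rem 6.2). Also, for fixed order and degree, we only place the overhead between a logarithmic and a linear function of the least number of calls.

**Conventions:** We work in the Cartesian reverse differential category $\mathsf{SMOOTH}$ and its subcategory of polynomial maps. The standard inner product is $\langle-,-\rangle$, and logarithms are in base $2$. For a polynomial map $F$, we write $L(F)$ for the least number of binary gates $+,-,\times$ in a circuit computing $F$, where variables and real constants are free. We write $L^{\div}(F)\le L(F)$ for the same quantity when divisions and complex constants are also allowed. A solution of a square system of equations is *nondegenerate* if the Jacobian is invertible there.

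## 2 Reverse Programs and Overhead

In this section we define the two properties that will be compared, and prove the easy implication between them.

For smooth $F:\mathbb R^n\to\mathbb R^p$, the reverse derivative is $\mathsf R[F](x,b)=\nabla_x\langle b,F(x)\rangle$. Following [2, Sec 4], put $\rho^{(1)}[F]=\mathsf R[F]$, and let $\rho^{(j+1)}[F]$ be the partial reverse derivative of $\rho^{(j)}[F]$ in $x$. The forward derivatives are $\partial^{(j)}[F](x,a_1,\dots,a_j)=\partial_{a_1}\cdots\partial_{a_j}F(x)$, with $\partial^{(0)}[F]=F$. The transposition result of [2] reads
$$\big\langle a_1,\rho^{(j)}[F](x,b,a_2,\dots,a_j)\big\rangle=\big\langle b,\partial^{(j)}[F](x,a_1,\dots,a_j)\big\rangle .\tag{1}$$
In particular, $\partial^{(j)}$ is obtained from $\rho^{(j)}$ by one more reverse derivative.

Let $\mathcal J$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^p$ of degree at most $m$, in a variable $u$. The **jet** $\mathrm j_xF\in\mathcal J$ is the Taylor polynomial of $u\mapsto F(x+u)$ at $0$.

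**Definition 2.1** A **differential operator** is a polynomial map $P:\mathbb R^n\times\mathcal J\to\mathbb R^q$. It acts by $P[F](x)=P(x,\mathrm j_xF)$. Its **degree** is its total degree as a polynomial map, and its **order** is the least possible $m$.

Further arguments of an operator, such as direction vectors, can be included as coordinates of $x$ in which no derivative is taken.

Programs usually have parameters, such as the weights of a network. We therefore let operators act *in context*, as partial reverse derivatives do in [2, Sec 2]. For a Euclidean space $C$ and a map $F:C\times\mathbb R^n\to\mathbb R^p$, put $P[F](z,x)=P[F(z,-)](x)$.

**Definition 2.2** The **overhead** $\operatorname{ov}(P)$ is the infimum of the $K\ge0$ for which there is a constant $K_0$ such that
$$L^{\div}(P[F])\le K\cdot L(F)+K_0$$
for all Euclidean spaces $C$ and all polynomial maps $F:C\times\mathbb R^n\to\mathbb R^p$.

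This definition is generous to the compiler. The circuit for $P[F]$ may depend on $F$ in any way, it may use division, and $K_0$ may depend arbitrarily on $P$. The next definition, by contrast, gives no access to the code of $F$.

**Definition 2.3** A **call of order $j$** is an expression $\rho^{(j)}[F](x,b,a_2,\dots,a_j)$ or $\partial^{(j)}[F](x,a_1,\dots,a_j)$. A **reverse program** is a finite sequence of calls followed by an output. The vector arguments of each call, and the output, are polynomial functions of $x$ and of the results of earlier calls. These polynomials do not depend on $F$. The program **computes** $P$ if its output is $P[F](x)$ for all smooth $F$ and all $x$.

So a reverse program is a term built from $F$, fixed polynomial maps, pairing, composition and $\mathsf R$.

**Example 2.4** For $f:\mathbb R^n\to\mathbb R$, consider the infinity Laplacian $\sum_{i,j}\partial_if\,\partial_i\partial_jf\,\partial_jf$. It is computed with two calls in every dimension: put $a=\rho^{(1)}[f](x,1)$ and output $\langle a,\rho^{(2)}[f](x,1,a)\rangle$.

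We use the cheap gradient principle in the following form [1, 15]. There is an absolute constant $\kappa\ge1$ such that every polynomial $h$ satisfies
$$L(\nabla h)\le\kappa L(h),\qquad L^{\div}(\nabla h)\le\kappa L^{\div}(h).\tag{2}$$

**Lemma 2.5** *If $P$ is computed by a reverse program with $k$ calls of order at most $m$, then $\operatorname{ov}(P)\le\kappa^{m+1}k$.*

*Proof.* Each call is obtained from $F$ by taking an inner product and then a partial gradient, at most $m+1$ times. By (2), it has a circuit of size $\kappa^{m+1}L(F)+O(1)$, where the constant depends only on $n,p,m$. The polynomials between the calls have a cost independent of $F$ and $C$. ∎

## 3 Symbols and Rank

We now define the invariant that connects overhead with reverse programs.

We identify $\mathcal J^*$ with $\operatorname{Sym}^{\le m}(\mathbb R^n)\otimes\mathbb R^p$ by setting
$$(a_1\cdots a_j\otimes b)(H)=\langle b,\partial_{a_1}\cdots\partial_{a_j}H(0)\rangle .$$
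This formula extends each $A\in\mathcal J^*$ to polynomial maps $H$ of any degree, with the terms of degree above $m$ sent to zero.

Given an operator $P$, write $y=(x,c)$ with $c\in\mathbb R^q$, and put $\widehat P(y,J)=\langle c,P(x,J)\rangle$.

**Definition 3.1** The **symbol** of $P$ at $(y,J)$ is the functional $A(y,J)\in\mathcal J^*$ given by
$$A(y,J)(H)=\frac{d}{dt}\Big|_{t=0}\widehat P(y,J+tH).$$
The **rank** of $A\in\mathcal J^*$ is the rank of the bilinear form $(g,H)\mapsto A(gH)$, where $g$ is a scalar polynomial and $H$ is a polynomial map. The **rank** $\operatorname{rk}(P)$ is the largest rank of a symbol of $P$.

Thus the rank is the number of terms needed in a product rule for the linearization of $P$.

**Example 3.2** The gradient of a scalar function has rank $2$. The divergence has rank $n+1$. So does the Jacobian determinant, which has order one and whose linearization at the identity is the divergence. For a nonzero symmetric matrix $(a_{ij})$, the operator $\sum a_{ij}\partial_i\partial_j$ has rank $2+\operatorname{rank}(a_{ij})$.

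**Lemma 3.3** *If $P$ is computed by a reverse program with $k$ calls of order at most $m$, then $\operatorname{rk}(P)\le2^mk$.*

*Proof.* Each call is linear in the jet when its vector arguments are held fixed. By the chain rule and (1), a symbol of $P$ is therefore a sum of $k$ functionals $a_1\cdots a_j\otimes b$ with $j\le m$, one for each call. By the Leibniz rule, each has rank at most $2^j$. ∎

For $A\in\mathcal J^*$, define subspaces of $\mathbb R^n$ and $\mathbb R^p$ by
$$S(A)=\{(A(u_1H),\dots,A(u_nH))\}_H,\qquad T(A)=\{(A(ge_1),\dots,A(ge_p))\}_g,$$
where $H$ ranges over polynomial maps and $g$ over scalar polynomials.

**Lemma 3.4** *If $A\in\mathcal J^*$ has rank $r$, then:*

1. *$\dim S(A)\le r$ and $\dim T(A)\le r$;*
2. *$A\in\operatorname{Sym}^{\le m}(S(A))\otimes T(A)$.*

*Moreover, the order of an operator is at most its rank.*

*Proof.* The linear map defining $S(A)$ vanishes on the right kernel of the bilinear form, and the one defining $T(A)$ vanishes on the left kernel. Both kernels have codimension $r$. This proves the first claim.

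For the second, choose orthonormal coordinates adapted to $S(A)$ and $T(A)$. If the $i$-th axis is orthogonal to $S(A)$, then $A(u_iH)=0$ for all $H$. If $e_l$ is orthogonal to $T(A)$, then $A(ge_l)=0$ for all $g$. Expanding $A$ in the basis dual to the monomials gives the claim.

Finally, suppose that $P$ has order $m\ge1$. Then some symbol $A$ is nonzero on a monomial $u_{i_1}\cdots u_{i_m}e_l$. For $0\le a,b\le m$, put $g_a=u_{i_1}\cdots u_{i_a}$ and $H_b=u_{i_{b+1}}\cdots u_{i_m}e_l$. Then $A(g_aH_b)$ is zero for $a>b$ and nonzero for $a=b$. Hence $\operatorname{rk}(P)\ge m+1$. ∎

## 4 From Rank to Reverse Programs

Throughout this section, $P$ has order $m$, degree at most $d$, and rank $r$. By Lemma 3.4, each linearization of $P$ involves few directions. We first show that calls in these directions determine the value of $P$ itself. We then show how a program can find the directions.

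The dimensions of $S(A(y,J))$ and $T(A(y,J))$ are ranks of matrices with polynomial entries. They therefore attain their maxima $\alpha,\beta\le r$ at a common point $(y_0,J_0)$. Choose $H_1,\dots,H_\alpha$ and $g_1,\dots,g_\beta$ such that the vectors
$$s_i=\big(A(u_1H_i),\dots,A(u_nH_i)\big),\qquad \tau_l=\big(A(g_le_1),\dots,A(g_le_p)\big)$$
are bases of $S(A)$ and $T(A)$ when $A=A(y_0,J_0)$. The same formulas define a **frame**
$$\varphi(y,J)=(s_1,\dots,s_\alpha;\tau_1,\dots,\tau_\beta)$$
at every point. The frame is a fixed linear function of $A(y,J)$, so it is polynomial in $(y,J)$ of degree at most $d$. Let $\Omega$ be the Zariski open set where both lists are linearly independent. On $\Omega$ they are bases of $S(A)$ and $T(A)$, by maximality of $\alpha$ and $\beta$.

For any tuple $\varphi$ of this shape, let $Q_\varphi$ be the linear map that sends $H\in\mathcal J$ to the list of all the vectors
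$$\partial^{(j)}[H](0,s_{i_1},\dots,s_{i_j})\quad(0\le j\le m),\qquad \rho^{(j)}[H](0,\tau_l,s_{i_2},\dots,s_{i_j})\quad(1\le j\le m).$$
So $Q_\varphi(\mathrm j_xF)$ lists the results of the calls to $F$ at $x$ with arguments from $\varphi$.

**Lemma 4.1** *Let $(y,J)\in\Omega$ and $H\in\mathcal J$. If $Q_{\varphi(y,J)}(H)=0$, then*
$$\varphi(y,J+H)=\varphi(y,J)\qquad\text{and}\qquad\widehat P(y,J+H)=\widehat P(y,J).$$

*Proof.* By Lemma 3.4, on $\Omega$ we can write
$$A=\sum_{|\mu|\le m}\sum_l\lambda_{\mu,l}\;s^\mu\otimes\tau_l ,\tag{3}$$
where $s^\mu$ denotes a monomial in $s_1,\dots,s_\alpha$. The tensors $s^\mu\otimes\tau_l$ are linearly independent, so the coefficients $\lambda_{\mu,l}$ are smooth on $\Omega$.

Write $A_{H'}$ for the derivative of $A$ with respect to $J$ in a direction $H'\in\mathcal J$, and apply the product rule to (3). Differentiating a coefficient or a $\tau_l$ gives a term $s^\mu\otimes b$. Differentiating an $s_i$ gives a term $a\,s^\nu\otimes\tau_l$ with $|\nu|<m$. By (1), the value of either kind of term on $H$ is the inner product of a smoothly varying vector with one of the vectors in $Q_\varphi(H)$. The first kind uses a forward call and the second a reverse call.

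Since $A$ is the gradient of $\widehat P$ in $J$, symmetry of second derivatives gives $A_H(H')=A_{H'}(H)$. Let $H'$ range over a basis of $\mathcal J$. We obtain a constant $B$ such that
$$\|A_H\|\le B\,\|Q_\varphi(H)\|\tag{4}$$
on a neighbourhood of $(y,J)$, with both sides evaluated at the same point.

Now put $A(t)=A(y,J+tH)$ and $\varphi(t)=\varphi(y,J+tH)$. These are polynomials in $t$. Suppose that $A(t)$ is not constant, and let $k\ge1$ be the exact order of vanishing of $A(t)-A(0)$ at $0$. The frame is linear in $A$, so $\varphi(t)-\varphi(0)=O(t^k)$. As $Q_{\varphi(0)}(H)=0$, it follows that $Q_{\varphi(t)}(H)=O(t^k)$. Then (4) gives $A'(t)=O(t^k)$, whereas $A'(t)$ has exact order $k-1$. This is a contradiction.

So $A(t)$ is constant, and hence so is $\varphi(t)$. Finally, $\frac d{dt}\widehat P(y,J+tH)=A(0)(H)$, which vanishes by (3) and the hypothesis. ∎

The frame depends on the unknown jet, so Lemma 4.1 does not yet give a program. We remove this circularity by moving along a line from $(y_0,J_0)$, where the frame is known, and solving for one Taylor coefficient at a time.

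**Theorem 4.2** *An operator of order $m$, degree at most $d$ and rank $r$ is computed by a reverse program with at most*
$$(m+1)\big(2r(d+1)+1\big)^m$$
*calls, each of order at most $m$.*

*Proof.* We first compute $\widehat P$, allowing $c$ as an additional input.

*A generalized inverse.* Suppose that the two lists in $\varphi$ are independent, with spans $S$ and $T$. By (1), the coordinate functionals of $Q_\varphi$ span
$$\operatorname{Sym}^{\le m}(S)\otimes\mathbb R^p+\big(\mathbb R^n\cdot\operatorname{Sym}^{\le m-1}(S)\big)\otimes T .$$
The dimension of this space is the same for all such $\varphi$. So $Q_\varphi$ has constant rank near $\varphi_0=\varphi(y_0,J_0)$. Choose an invertible submatrix of $Q_{\varphi_0}$ of maximal size. Invert the corresponding submatrix of $Q_\varphi$ and pad it with zeros. This gives a matrix $\Lambda(\varphi)$, rational in $\varphi$ and regular at $\varphi_0$, such that
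$$Q_\varphi\,\Lambda(\varphi)\,Q_\varphi=Q_\varphi\tag{5}$$
near $\varphi_0$.

*A recursion for the frame.* Let $y=(x,c)$ and $J=\mathrm j_xF$ be arbitrary, and put
$$y(t)=y_0+t(y-y_0),\qquad J(t)=J_0+t(J-J_0),$$
$$\varphi(t)=\varphi(y(t),J(t))=\sum_{k=0}^d\varphi_kt^k,\qquad Z(t)=Q_{\varphi(t)}(J)=\sum_kZ_kt^k .$$
For small $t$, define a substitute for $J(t)$ by
$$\widetilde J(t)=J_0+t\,\Lambda(\varphi(t))\big(Z(t)-Q_{\varphi(t)}(J_0)\big).\tag{6}$$
For small $t$ we have $(y(t),J(t))\in\Omega$, and (5) gives $Q_{\varphi(t)}(\widetilde J(t)-J(t))=0$. By Lemma 4.1,
$$\varphi(t)=\varphi\big(y(t),\widetilde J(t)\big),\qquad\widehat P\big(y(t),J(t)\big)=\widehat P\big(y(t),\widetilde J(t)\big).\tag{7}$$

We compare Taylor coefficients at $t=0$. Call a polynomial *fixed* if it does not depend on $y$ or $F$. Since $\varphi_0$ is a constant, the coefficient of $t^k$ in $\Lambda(\varphi(t))$ is a fixed polynomial in $\varphi_1,\dots,\varphi_k$. Because of the factor $t$ in (6), the coefficients of $\widetilde J(t)$ up to $t^{k+1}$ are fixed polynomials in
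$$\varphi_1,\dots,\varphi_k,\ Z_0,\dots,Z_k .$$
By (7), both $\varphi_{k+1}$ and the coefficients of $\widehat P(y(t),J(t))$ up to $t^{k+1}$ are fixed polynomials in these data and $y$. Moreover, calls are multilinear in their vector arguments. So the entries of $Z_k$ are sums of results of calls whose arguments are vectors from $\varphi_0,\dots,\varphi_k$.

*The program.* Starting from the constant $\varphi_0$, compute
$$Z_0,\ \varphi_1,\ Z_1,\ \dots,\ \varphi_d,\ Z_d$$
in this order. The polynomial $\widehat P(y(t),J(t))$ has degree at most $d+1$, so all of its coefficients are now available. Their sum is its value at $t=1$, which is $\widehat P(y,J)$. This is valid for every input, including those outside $\Omega$.

The tuples $\varphi_0,\dots,\varphi_d$ contain at most $2r(d+1)$ vectors, and each call is specified by a word of length at most $m$ in them. So there are at most $(2r(d+1)+1)^m$ calls.

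*Removing $c$.* We have $P=\nabla_c\widehat P$. Apply the reverse chain rule to the program above, differentiating in $c$ with $x$ and $F$ held fixed, and then set $c=0$. The backward pass needs the transpose of each call in each of its at most $m$ vector arguments. By (1) and the symmetry of $\partial^{(j)}$, each such transpose is one call of the same order. All other steps of the backward pass are fixed polynomial maps. The number of calls is therefore multiplied by at most $m+1$. ∎

## 5 From Overhead to Rank

In this section we show that an operator of large rank is expensive for every compiler. We use the following form of Strassen's degree bound [18], [4, Ch 8], and recall its proof.

**Lemma 5.1** *For a polynomial map $\Phi:\mathbb R^k\to\mathbb R^k$, an equation $\Phi(x)=y$ has at most $2^{L^{\div}(\Phi)}$ nondegenerate solutions.*

*Proof.* Fix a circuit with $s=L^{\div}(\Phi)$ gates. It runs without dividing by zero outside some hypersurface of $\mathbb C^k$. Take any finite set of nondegenerate solutions. By the inverse function theorem, we can perturb $y$ so that they persist and all avoid this hypersurface.

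Introduce an unknown for each gate. Each gate gives an equation of degree at most $2$, where $v=v'/v''$ is written as $vv''=v'$. The outputs give $k$ linear equations. Each of our solutions extends to an isolated solution of this square system. By Bézout's theorem, there are at most $2^s$ of these. ∎

Next we construct a matrix which is cheap to apply to a vector, but whose entries satisfy a system with very many solutions.

**Lemma 5.2** *Let $w=2^\ell\ge8$ and $k=w^2/64$. There is a $w\times w$ matrix $U(\zeta)$, polynomial in $\zeta\in\mathbb R^{w^2}$, with the following properties.*

1. *The map $(\zeta,v)\mapsto U(\zeta)v$ has a division-free circuit with $3w^2$ gates.*
2. *There is a square system in $\zeta$ with at least $2^{w^2(\ell/128-2)}$ nondegenerate solutions. It consists of $k$ equations fixing entries of $U(\zeta)$, $k$ equations of the form $\zeta_i^2+\zeta_j^2=1$, and equations fixing coordinates of $\zeta$.*

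*Proof.* Index the coordinates of $\mathbb R^w$ by $\mathbb F_2^\ell$. Let $t_1,t_2,\dots$ run cyclically through the standard basis of $\mathbb F_2^\ell$. We use $w$ layers. Layer $j$ consists of $w/2$ factors, one for each pair $\{a,a+t_j\}$. Number the $N=w^2/2$ factors layer by layer. The factor $U_\mu$ acts on its pair of coordinates by
$$\begin{pmatrix}\xi_\mu&-\eta_\mu\\ \eta_\mu&\xi_\mu\end{pmatrix}$$
and fixes the others. Put $\zeta=(\xi,\eta)$ and $U=U_N\cdots U_1$. Applying one factor takes six gates, which proves the first claim.

For the second, set $(\xi_\mu,\eta_\mu)=(\cos\theta_\mu,\sin\theta_\mu)$ with independent uniformly random angles. Then $U_\mu=\exp(\theta_\mu E_\mu)$, where $E_\mu$ is skew-symmetric with two nonzero entries $\pm1$. Let $\Gamma$ be the $N\times N$ matrix
$$\Gamma_{\mu\nu}=\tfrac12\Big\langle\frac{\partial U}{\partial\theta_\mu},\frac{\partial U}{\partial\theta_\nu}\Big\rangle ,$$
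using the Frobenius inner product. Its diagonal entries are $1$, and its entries for distinct factors of one layer are $0$.

*The second moment of $\Gamma$.* Fix $\mu$ in layer $i$. For $j\ge i$, let $X_j$ be the result of conjugating $E_\mu$ successively by layers $i+1,\dots,j$. Each $E_\nu$ commutes with all the factors in its own layer. So if $\nu$ lies in layer $j+1$ and acts on $\{a,b\}$, then $\Gamma_{\mu\nu}=\pm(X_j)_{ab}$. For nonzero $t\in\mathbb F_2^\ell$, put
$$\pi_j(t)=\tfrac12\,\mathbb E\sum_a(X_j)_{a,a+t}^2 .$$
The sum of $\mathbb E\,\Gamma_{\mu\nu}^2$ over the $\nu$ in layer $j+1$ is then $\pi_j(t_{j+1})$.

Divide $X_j$ into $2\times2$ blocks according to the pairs of layer $j+1$. The diagonal blocks are skew-symmetric, so this layer leaves them unchanged. Every other block is multiplied on its two sides by independent uniform rotations. Afterwards, the conditional expected square of each of its entries is a quarter of its squared norm. Therefore
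$$\pi_{j+1}(t_{j+1})=\pi_j(t_{j+1}),\qquad\pi_{j+1}(t)=\tfrac12\big(\pi_j(t)+\pi_j(t+t_{j+1})\big)\quad(t\ne0,t_{j+1}).$$
Initially $\pi_i$ is the unit mass at $t_i$. So for $0\le h\le\ell-1$, the distribution $\pi_{i+h}$ is uniform on $t_i+\operatorname{span}(t_{i+1},\dots,t_{i+h})$. For $h<\ell-1$, this set does not contain $t_{i+h+1}$. For $h=\ell-1$, the largest value of $\pi_{i+h}$ is $2/w$, and the recursion never increases the largest value. Hence $\pi_j(t_{j+1})\le2/w$ for all $j\ge i$. Summing over pairs of layers gives
$$\mathbb E\operatorname{tr}\Gamma^2\le N+2\binom w2\cdot\frac w2\cdot\frac2w\le3N .$$

*A large minor.* With probability at least $1/2$, we have $\operatorname{tr}\Gamma^2\le6N$. Suppose that this holds. Since $\operatorname{tr}\Gamma=N$, the eigenvalues of $\Gamma$ that are at least $1/2$ have sum at least $N/2$. By Cauchy–Schwarz, there are at least $N/24\ge k$ of them.

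Let $W$ be the $w^2\times N$ Jacobian matrix of $\theta\mapsto U$. Then $W^{\mathsf T}W=2\Gamma$ is positive semidefinite and has at least $k$ eigenvalues that are at least $1$. By Cauchy–Binet, the squares of the $k\times k$ minors of $W$ sum to at least $1$. Hence so do their absolute values.

There are at most $2^{w^2+N}=2^{3N}$ such minors, so one of them has expected absolute value at least $2^{-3N-1}$. It selects $k$ entries of $U$ and $k$ angles. By Fubini's theorem, we can fix the other angles so that the resulting map $\Psi:(\mathbb R/2\pi\mathbb Z)^k\to\mathbb R^k$ satisfies
$$\int|\det\Psi'(\theta)|\,d\theta\ge(2\pi)^k\,2^{-3N-1}.$$

*Counting solutions.* Since $U$ is orthogonal, the image of $\Psi$ lies in the ball of radius $\sqrt w$. This ball has volume at most $(6\pi w/k)^{k/2}=(384\pi/w)^{k/2}$. By the area formula, the integral above equals the integral over $\mathbb R^k$ of the number of nondegenerate preimages. So some point has at least
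$$2^{-3N-1}\Big(\frac{\pi w}{96}\Big)^{k/2}\ge2^{-3N-1}\Big(\frac w{32}\Big)^{k/2}\ge2^{w^2(\ell/128-2)}$$
nondegenerate preimages.

Fix the $k$ selected entries of $U$ at this point. Impose $\xi_\mu^2+\eta_\mu^2=1$ for the selected angles, and fix $\xi_\mu,\eta_\mu$ at their chosen values for the other angles. The last two groups of equations cut out the torus transversally. So every nondegenerate preimage is a nondegenerate solution of this square system. ∎

**Theorem 5.3** *Every differential operator satisfies $\operatorname{rk}(P)\le2^{640\kappa\operatorname{ov}(P)+385}$.*

*Proof.* We may assume that $r=\operatorname{rk}(P)\ge8$. Let $w=2^\ell$ be the largest power of two with $w\le r$. Let $A$ be a symbol of rank $r$, taken at a point $((x_0,c_0),J_0)$. Choose scalar polynomials $g_1,\dots,g_w$ and polynomial maps $H_1,\dots,H_w$ with $A(g_aH_b)=\delta_{ab}$.

For $M\ge1$, take a context $z=(Y^i,\zeta^i)_{1\le i\le M}$, where each $Y^i$ is a $w\times w$ matrix of variables. With $u=x-x_0$, define
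$$F(z,x)=J_0(u)+\sum_{i=1}^M\sum_{a,b}\big((Y^i)^{\mathsf T}U(\zeta^i)\big)_{ba}\,g_a(u)H_b(u).$$
To evaluate $F$, first compute the vector $(g_a(u))_a$. For each $i$, apply $U(\zeta^i)$ and then $(Y^i)^{\mathsf T}$ to it. Add the $M$ results, and use the entries of the sum as coefficients of the $H_b(u)$. This gives
$$L(F)\le5Mw^2+O(1),\tag{8}$$
with a constant independent of $M$.

Let $h=\langle c_0,P[F]\rangle$. When $x=x_0$ and all $Y^i=0$, the jet of $F$ is $J_0$. So at these points, for all values of the $\zeta^i$, the chain rule gives
$$\frac{\partial h}{\partial Y^i_{jb}}=A\Big(\sum_aU(\zeta^i)_{ja}\,g_aH_b\Big)=U(\zeta^i)_{jb}.\tag{9}$$

Form a square system in $(z,x)$ as follows. Impose $x=x_0$ and all $Y^i=0$. For each $i$, impose the system of Lemma 5.2 on $\zeta^i$, with the entries of $U$ replaced by the corresponding partial derivatives of $h$. By (9), any $M$ nondegenerate solutions of the original system give a solution of the new one. The Jacobian there is block triangular with invertible diagonal blocks. So there are at least $2^{Mw^2(\ell/128-2)}$ nondegenerate solutions.

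By (2), the left-hand sides of the system can be computed with at most $\kappa(L^{\div}(P[F])+2q)+Mw^2$ gates. Lemma 5.1 now gives
$$\kappa\big(L^{\div}(P[F])+2q\big)\ge Mw^2(\ell/128-3).$$
Let $K$ be admissible in Definition 2.2. Use (8), divide by $Mw^2$, and let $M\to\infty$. We obtain $5\kappa K\ge\ell/128-3$. Hence $\log r\le\ell+1\le640\kappa K+385$. ∎

## 6 The Converse to the Cheap Gradient Principle

We can now combine the two halves. In the next statement, the dimensions $n,p,q$, the order and the coefficients may all vary freely within the family.

**Theorem 6.1** *For a family of differential operators of bounded degree, the following are equivalent:*

1. *the overheads are bounded;*
2. *the ranks are bounded;*
3. *the operators are computed by reverse programs with a bounded number of calls of bounded order.*

*Explicitly, suppose that $P$ has degree at most $d$ and overhead at most $K$, and put $r=2^{640\kappa K+385}$. Then $P$ has order $m\le r$, and it is computed with at most $(m+1)(2r(d+1)+1)^m$ calls of order at most $m$.*

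*Proof.* The first condition implies the second by Theorem 5.3. The second implies the third by Lemma 3.4, which bounds the order, and Theorem 4.2. The same results give the explicit bound. The third implies the first by Lemma 2.5. ∎

The hypothesis of bounded overhead concerns only polynomial inputs, but the resulting reverse program is correct for all smooth inputs. So such a family is also cheap on any other class of programs for which the cheap gradient principle can be iterated, such as smooth programs with exponentials and logarithms. For fixed order and degree, Lemma 3.3 and Theorem 4.2 also show that the rank and the least number of calls are polynomially related.

**Remark 6.2** The degree is used only to *find* the right calls. Lemma 4.1 and Theorem 5.3 hold in every degree. So if a scalar-valued operator has overhead at most $K$, then at a generic input its value is determined by the results of at most $(2r+1)^r$ calls, with $r$ as above. We do not know whether a number of calls independent of the degree always suffices to find them.

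We finish by making the criterion combinatorial. A **diagram** $G$ is a finite bipartite multigraph with a set $V$ of *function vertices* and a set $I$ of *index vertices*, in which no index vertex is isolated. It defines an operator on functions $f:\mathbb R^n\to\mathbb R$ by
$$[G][f]=\sum_{\iota:I\to\{1,\dots,n\}}\ \prod_{v\in V}\Big[\Big(\prod_{\text{edges }vi}\partial_{\iota(i)}\Big)f\Big].$$
These are the usual monomials of index notation. Isomorphisms of diagrams preserve the two kinds of vertices, and a double edge counts as a cycle.

**Corollary 6.3** *Fix finitely many pairwise non-isomorphic diagrams. For each $n$, let $P_n$ be a linear combination of their operators on $\mathbb R^n$, with all coefficients nonzero. If every diagram is a forest, then $\operatorname{ov}(P_n)=O(1)$. Otherwise $\operatorname{rk}(P_n)=\Omega(n)$ and $\operatorname{ov}(P_n)=\Omega(\log n)$.*

*Proof.* Suppose that $G$ is a forest. Root each component that has an edge at an index vertex, and send vectors towards the root. An index vertex sends the coordinatewise product of the vectors it receives, which is $(1,\dots,1)$ if it receives none. A function vertex that receives $a_2,\dots,a_j$ sends $\rho^{(j)}[f](x,1,a_2,\dots,a_j)$. At the root, form the coordinatewise product and sum its coordinates. An isolated function vertex contributes $f(x)$. By (1), the product over all components is $[G][f](x)$. This uses one call per function vertex, so Lemma 2.5 applies.

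Now suppose that one of the diagrams $G$ has a cycle. Fix such a cycle and a function vertex $v_0$ on it. Let $D$ bound the number of vertices of every diagram, and put $w=\lfloor n/D^2\rfloor$. Label some of the coordinates as $x_{i,a,\gamma}$, with $i\in I$, $a\le w$ and $\gamma\le D$. For $k\in\{0,\dots,D\}^I$, put $X_{i,a}=\sum_{\gamma\le k_i}x_{i,a,\gamma}$.

For $v\in V$, let $h_v$ be the product of the following factors:

* a factor $\sum_aX_{i,a}$ for each edge $vi$ that is not on the cycle;
* if $v$ is on the cycle, with cycle edges $vi$ and $vi'$, a factor $\sum_{a,b}B^v_{ab}X_{i,a}X_{i',b}$.

Here $B^{v_0}=B$ is an arbitrary $w\times w$ matrix, and every other $B^v$ is the identity. Put $f=\sum_vt_vh_v$.

Let $G'$ be any of the diagrams, and expand $[G'][f](0)$. Each function vertex of $G'$ chooses a summand $t_vh_v$. Each index vertex chooses a coordinate $x_{i,a,\gamma}$ with $\gamma\le k_i$, since all other coordinates contribute zero. The result does not depend on $\gamma$, so summing over $\gamma$ gives a factor $k_i$. Thus $P_n[f](0)$ is a polynomial in $t$ and $k$, of degree at most $D$ in each variable.

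Consider its coefficient at $\prod_vt_v\prod_ik_i$. For a term to contribute, the choices must give bijections from the function and index vertices of $G'$ to those of $G$. Now $h_v$ is homogeneous in the vector $X_i$, of degree equal to the number $m_{vi}$ of edges $vi$. So the derivatives at $0$ vanish unless these bijections form an isomorphism, which forces $G'=G$. For an automorphism and a choice of values $(a_i)_{i\in I}$, the factor at $v$ is $\prod_im_{vi}!$, multiplied by $B^v_{a_ia_{i'}}$ when $v$ is on the cycle. Summing over the $a_i$, we find that the coefficient is $\lambda\operatorname{tr}B$, with $\lambda\ne0$ independent of $B$.

By interpolation in $k$ and in the $t_v$ with $v\ne v_0$, this coefficient is a linear combination of at most $(D+1)^D$ quantities
$$\frac{\partial}{\partial t_{v_0}}\Big|_{t_{v_0}=0}P_n[f](0)=A(h_{v_0}).$$
Here each $A$ is a symbol of $P_n$, and neither the symbols nor the weights depend on $B$. Let $B$ be the matrix unit at $(a,b)$. Then $h_{v_0}$ is the product of a polynomial depending only on $a$ and one depending only on $b$. So each of these quantities, as a matrix in $(a,b)$, has rank at most $\operatorname{rk}(P_n)$. Their combination is $\lambda\delta_{ab}$, and therefore
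$$w\le(D+1)^D\operatorname{rk}(P_n).$$
Theorem 5.3 now gives the bound on the overhead. ∎

For instance, the infinity Laplacian is a path, and it is cheap. The Laplacian is a double edge, and the squared Frobenius norm of the Hessian is a cycle of length four, so neither is cheap. Adding other diagrams to them cannot cancel this cost.
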